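# Additive function-space regularized divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Function-space regularization allows information-theoretic divergences to compare mutually singular distributions, but it can be carried out in many inequivalent ways. We determine which regularized divergences retain the two structural properties of the Rényi divergences: additivity on products and data processing. Every finite, lower semicontinuous divergence with these properties is a limit of infimal convolutions of KL divergences and integral probability metrics (IPMs) along finite graphs. No functional form is assumed, and graphs of bounded size do not suffice. The result covers general test-function spaces on finite sets and Lipschitz functions on convex bodies. It implies that Rényi divergences of order $\alpha>1$ have no additive regularization, while for $\alpha<1$ the restricted Donsker–Varadhan formula gives the largest one. We also find the exact rate at which samples from one pair of finite distributions with full support can be converted into samples from another by kernels that preserve the test-function spaces.

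## 1 Introduction

The Rényi divergences $R_\alpha$ [16] owe much of their usefulness to two properties. They add over independent systems, and they decrease under data processing. Up to mixtures, these properties characterize them [14]. However, they are infinite for mutually singular distributions, such as typical pairs of empirical measures.

Function-space regularization addresses this by combining a classical divergence with the IPM $W^\Gamma$ of a test-function space $\Gamma$ [2, 8]. In the Rényi case, Birrell, Pantazis, Dupuis, Katsoulakis and Rey-Bellet [1] introduced the infimal convolution

$$R_\alpha^{\Gamma,IC}(P\|Q)=\inf_\eta\{R_\alpha(P\|\eta)+W^\Gamma(Q,\eta)\}\tag{1}$$

and compared it with the restricted Donsker–Varadhan formula [3, 15]

$$R_\alpha^{\Gamma,DV}(P\|Q)=\sup_{g\in\Gamma}\Big\{\frac1{\alpha-1}\log\int e^{(\alpha-1)g}dP-\frac1\alpha\log\int e^{\alpha g}dQ\Big\}.\tag{2}$$

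They supported the choice (1) with counterexamples, one of which shows that (2) can exceed $W^\Gamma$ when $\alpha>1$. On the other hand, (1) is not additive (see Section 5). This raises the question of which regularized divergences keep both structural properties.

The answer is given by a larger family of infimal convolutions. Place a probability measure at each vertex of a finite weighted graph $G$, and set

$$T_G^\Gamma(P\|Q)=\min_{(\mu_v)}\Big\{\sum_v\big[a_vR(\mu_v\|P)+b_vR(\mu_v\|Q)\big]+\sum_{e=uv}c_eW^\Gamma(\mu_u,\mu_v)\Big\},\tag{3}$$

where $R$ is the KL divergence. We call these the **network divergences**. The main results are the following.

- A finite, lower semicontinuous divergence is additive and satisfies data processing if and only if it is a pointwise limit of network divergences (Theorem 4.1). The axioms therefore force the infimal-convolution structure, as well as convexity and domination by a multiple of the IPM.
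- We find the largest such divergence below $\min\{R_\alpha,W^\Gamma\}$. It is (2) when $\alpha<1$, and it is a regularized KL divergence for every $\alpha\ge1$ (Theorem 4.5).
- Networks, together with the classical Rényi divergences, determine the large-sample conversion rate under $\Gamma$-preserving kernels (Theorem 4.6).
- If finiteness on singular pairs is not required, then orders above one can occur, but only in unregularized form (Theorem 4.7).
- Networks with a bounded number of edges do not generate the whole family (Section 5).

**Related work.** The closest result is that of Mu, Pomatto, Strack and Tamuz [14], who classify the additive divergences that decrease under *all* kernels. We follow their strategy of first comparing large samples and then applying a separation argument. Lemma 6.5 adapts their large-deviation method. Extensions to several distributions and to abstract semirings appear in [10, 12].

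Regularized divergences decrease only under kernels that preserve test functions, so they fall outside the classification in [14]. Two further steps are needed: (a) a duality between networks and nonlinear Lipschitz maps that contract relative entropy (Lemma 6.1), and (b) a construction that turns such a map into a $\Gamma$-preserving kernel between large samples (Lemma 6.3). Step (a) is a Lipschitz selection problem in the sense of [11], although we use no results from that theory.

The one-edge case of (3) is related to the divergence of Dupuis and Mao [8] and to entropy-transport problems [13]. Transport costs on the edges of a graph were used for label propagation in [18]. Subadditivity of $(f,\Gamma)$-divergences is studied in [4], where the graph instead describes the dependence structure of the data.

## 2 Test-function spaces, data processing, and additivity

We use the normalization of [1]:
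$$R_\alpha(P\|Q)=\frac1{\alpha(\alpha-1)}\log\int p^\alpha q^{1-\alpha},\qquad R_1=R,\qquad D_\alpha=\alpha R_\alpha .$$
The quantity $D_\alpha$ is non-decreasing in $\alpha$, with limit $D_\infty$.

We will use the following standard facts [7, 9]. The KL divergence is jointly convex, jointly lower semicontinuous (LSC) in the weak topology, and decreases under kernels. If $\mu$ has marginals $\mu_X,\mu_Y$ then

$$R(\mu\|P\otimes P')\ge R(\mu_X\|P)+R(\mu_Y\|P'),\tag{4}$$

with equality when $\mu$ is a product. For a probability kernel $K$ we write $K\mu$ for the image of $\mu$ and $K[g](x)=\int g\,dK_x$. The $n$-fold product of $P$ is $P^n$.

**Definition 2.1.** A **space** is a pair $(X,\Gamma)$, where $X$ is a compact metric space and $\Gamma\subset C(X)$ is closed, convex, symmetric and equicontinuous, contains the constants, has uniformly bounded oscillation, and spans a dense subspace of $C(X)$. The **product** of $(X,\Gamma)$ and $(Y,\Gamma')$ is $X\times Y$ with
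$$\Gamma\otimes\Gamma'=\{g:\ g(\cdot,y)\in\Gamma\text{ and }g(x,\cdot)\in\Gamma'\text{ for all }x,y\}.$$
A kernel $K$ from $(X,\Gamma)$ to $(Y,\Gamma')$ is **nonexpansive** if $K[\Gamma']\subset\Gamma$.

When the test functions are the 1-Lipschitz functions $\mathrm{Lip}^1$, the product corresponds to the sum of the two metrics. The nonexpansive kernels are then those that do not increase the 1-Wasserstein distance.

Each $\Gamma$ is invariant under adding constants. The formula $\|\sigma\|_\Gamma=\sup_{g\in\Gamma}\int g\,d\sigma$ defines a norm on signed measures of mass zero. By the Arzelà–Ascoli theorem, $W^\Gamma(\mu,\nu)=\|\mu-\nu\|_\Gamma$ metrizes the weak topology of the compact set $\mathcal P(X)$. If $X$ is finite then there is $r>0$ such that

$$\operatorname{osc}g\le r\ \Longrightarrow\ g\in\Gamma.\tag{5}$$

A product of spaces is a space; its span is dense because it contains small multiples of $g(x)g'(y)$ for $g\in\Gamma$, $g'\in\Gamma'$. A product of nonexpansive kernels is nonexpansive, because $\Gamma$ and $\Gamma'$ are closed under averaging. Testing against $g(x)+g'(y)$ gives

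$$W^{\Gamma\otimes\Gamma'}(\mu,\nu)\ge W^\Gamma(\mu_X,\nu_X)+W^{\Gamma'}(\mu_Y,\nu_Y).\tag{6}$$

Equality holds for product measures, as one sees by changing one factor at a time.

**Assumption 2.2.** We fix a class $\mathcal C$ of spaces that is closed under products and contains $(S,\mathrm{Lip}^1)$ for every finite metric space $S$. Each $(X,\Gamma)\in\mathcal C$ is assumed to be **finitely approximable**: there are finite spaces $(S_k,\Gamma_k)\in\mathcal C$ and nonexpansive kernels $A_k:X\to S_k$ and $B_k:S_k\to X$ such that $B_kA_k\delta_x\to\delta_x$ for every $x$.

By dominated convergence, $B_kA_k\mu\to\mu$ for all $\mu$. Finite approximability passes to products. Hence $\mathcal C$ can be the class of finite metric spaces, of all finite spaces, or of all finitely approximable spaces. The last class contains $(X,\mathrm{Lip}^1)$ for every convex body $X\subset\mathbb R^d$; see Section 5.

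**Definition 2.3.** An **experiment** is a tuple $E=(X,\Gamma,P,Q)$ with $(X,\Gamma)\in\mathcal C$ and $P,Q\in\mathcal P(X)$. It is **positive** if $X$ is finite and $P,Q$ have full support. Given a second experiment, always written $E'=(Y,\Gamma',P',Q')$, we set
$$E\otimes E'=(X\times Y,\ \Gamma\otimes\Gamma',\ P\otimes P',\ Q\otimes Q').$$
We write $E\succeq E'$ if some nonexpansive kernel $K$ satisfies $KP=P'$ and $KQ=Q'$.

Let $U_w$ be the experiment $(\{0,1\},\mathrm{Lip}^1,\delta_0,\delta_1)$ with $d(0,1)=w$. The kernel $K_0=P$, $K_1=Q$ shows that $U_w\succeq E$ whenever $w\ge W^\Gamma(P,Q)$.

**Definition 2.4.** An **additive regularized divergence** is a function $\mathcal D$ on experiments with the following properties.

- **(A1) Regularity.** $\mathcal D$ takes values in $[0,\infty)$ and is LSC in $(P,Q)$ on each space.
- **(A2) Data processing.** If $E\succeq E'$ then $\mathcal D(E)\ge\mathcal D(E')$.
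- **(A3) Additivity.** $\mathcal D(E\otimes E')=\mathcal D(E)+\mathcal D(E')$.

Property (A2) is the form of data processing proved for (1) in [1], combined with monotonicity in $\Gamma$.

## 3 Primal and dual formulations of the network divergences

**Definition 3.1.** A **network** $G$ is a finite graph with edge weights $c_e>0$ and vertex weights $a_v,b_v\ge0$ satisfying $a_vb_v=0$. Its divergence $T_G(E)=T_G^\Gamma(P\|Q)$ is defined by (3), where $\mu_v\in\mathcal P(X)$ and $0\cdot\infty=0$.

The dual formulation uses one test function per edge. Orient the edges arbitrarily and, given functions $g_e\in\Gamma$, put
$$f_v=\sum_{e\text{ leaving }v}c_eg_e-\sum_{e\text{ entering }v}c_eg_e .$$

**Theorem 3.2.** *Let $G$ be a network.*

1. *$T_G$ is an additive regularized divergence. It is jointly convex in $(P,Q)$ and vanishes when $P=Q$.*
2. *The network divergences form a convex cone.*
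3. *We have*
$$T_G^\Gamma(P\|Q)=\sup_{g_e\in\Gamma}\Big\{-\sum_{a_v>0}a_v\log\int e^{-f_v/a_v}dP-\sum_{b_v>0}b_v\log\int e^{-f_v/b_v}dQ+\sum_{a_v=b_v=0}\min_X f_v\Big\}.\tag{7}$$
4. *If $G$ is connected, $\alpha\in(0,1)$, $\sum_va_v=1/(1-\alpha)$ and $\sum_vb_v=1/\alpha$, then $T_G^{L\Gamma}\uparrow R_\alpha$ as $L\to\infty$.*

*Proof.*

1. The objective in (3) is jointly convex and LSC in $((\mu_v),P,Q)$, and $\mathcal P(X)$ is compact. Hence the minimum is attained and is convex and LSC in $(P,Q)$. Taking $\mu_v=P$ when $a_v>0$ and $\mu_v=Q$ otherwise gives $T_G\le(\sum_ec_e)W^\Gamma(P,Q)$.

   Applying a nonexpansive kernel to $P$, $Q$ and all $\mu_v$ increases no term, which gives (A2). In (A3), products of minimizers give "$\le$". Taking marginals and using (4) and (6) gives "$\ge$".

2. Take disjoint unions and rescale the weights.

3. The sum over edges in (3) equals $\sup_{(g_e)}\sum_v\int f_v\,d\mu_v$. Exchange the minimum and supremum by the minimax theorem [17]. Then apply the Gibbs principle $\min_\mu\{aR(\mu\|P)+\int f\,d\mu\}=-a\log\int e^{-f/a}dP$ [7, Proposition 1.4.2].

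4. For $\alpha\in(0,1)$ we have $R_\alpha(P\|Q)=\inf_\mu\{\frac1{1-\alpha}R(\mu\|P)+\frac1\alpha R(\mu\|Q)\}$ [9]. Taking all $\mu_v$ equal gives $T_G^{L\Gamma}\le R_\alpha$. If the increasing limit is finite, then neighboring measures in a minimizer are at $W^\Gamma$-distance $O(1/L)$. Along a subsequence they converge to a common measure, and lower semicontinuity gives the reverse inequality. ∎

A single edge already produces three known divergences.

1. With $a=1/(1-\alpha)$ at one end, $b=1/\alpha$ at the other and $c=1$, formula (7) becomes (2). Thus, for $\alpha\in(0,1)$,
$$R_\alpha^{\Gamma,DV}(P\|Q)=\min_{\mu,\nu}\Big\{\frac{R(\mu\|P)}{1-\alpha}+W^\Gamma(\mu,\nu)+\frac{R(\nu\|Q)}\alpha\Big\}.\tag{8}$$
2. Letting $a\uparrow\infty$ with $b=1/\alpha$ fixed, for any $\alpha>0$, gives a rescaling of the divergence of [8]:
$$\min_\nu\Big\{W^\Gamma(P,\nu)+\frac{R(\nu\|Q)}{\alpha}\Big\}=\sup_{g\in\Gamma}\Big\{\int g\,dP-\frac1\alpha\log\int e^{\alpha g}dQ\Big\}.\tag{9}$$
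3. Letting $b\uparrow\infty$ as well gives $W^\Gamma$.

The last two are finite increasing limits of network divergences, so they also satisfy (A1)–(A3).

## 4 Classification, the threshold at order one, and large samples

We call $\mathcal D$ a **pointwise limit** of a family $\mathcal F$ if, for all experiments $E_1,\dots,E_m$ and all $\epsilon>0$, some $F\in\mathcal F$ satisfies $\max_i|F(E_i)-\mathcal D(E_i)|<\epsilon$. The theorems in this section are proved in Section 6.

**Theorem 4.1 (Classification).** *Let $\mathcal D$ satisfy (A1). Then $\mathcal D$ satisfies (A2) and (A3) if and only if it is a pointwise limit of network divergences.*

**Corollary 4.2.** *Every additive regularized divergence is jointly convex in $(P,Q)$ and satisfies $\mathcal D\le\mathcal D(U_1)\,W^\Gamma$. For $\alpha>1$, no sequence of additive regularized divergences converges pointwise to $R_\alpha$, even on two points and even if $\Gamma$ varies along the sequence.*

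*Proof.* On $U_w$ every entropy term is $0$ or $\infty$, so $T_G(U_w)=wT_G(U_1)$. By (A2), $T_G\le T_G(U_1)W^\Gamma$. This bound and convexity both pass to pointwise limits.

Let $\beta_p$ be the Bernoulli law with mean $p$. For $\alpha>1$, the function $p\mapsto R_\alpha(\beta_p\|\beta_q)+\alpha^{-1}\log q$ tends to the strictly concave function $(\log p)/(\alpha-1)$ as $q\to0$. Hence $R_\alpha$ is not convex. ∎

Theorem 4.1 rests on a comparison principle that involves nonlinear maps between sets of probability measures.

**Definition 4.3.** For $\theta>0$, a **$\theta$-contraction** from $E$ to $E'$ is a map $\Phi:\mathcal P(X)\to\mathcal P(Y)$, not necessarily affine, such that for all $\mu,\nu$,
$$W^{\Gamma'}(\Phi\mu,\Phi\nu)\le\theta W^\Gamma(\mu,\nu),\qquad R(\Phi\mu\|P')\le\theta R(\mu\|P),\qquad R(\Phi\mu\|Q')\le\theta R(\mu\|Q).\tag{10}$$

**Theorem 4.4 (Comparison).** *For any experiments $E,E'$, the following are equivalent.*

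1. *$\mathcal D(E)\ge\mathcal D(E')$ for every additive regularized divergence $\mathcal D$.*
2. *$T_G(E)\ge T_G(E')$ for every network $G$.*
3. *There is a 1-contraction from $E$ to $E'$.*

A central property of (1) is the bound $R_\alpha^{\Gamma,IC}\le\min\{R_\alpha,W^\Gamma\}$. The next result identifies how much of $R_\alpha$ survives if additivity is also required.

**Theorem 4.5 (Largest Additive Regularization).** *For each $\alpha>0$ there is a largest additive regularized divergence $\mathcal D$ with $\mathcal D\le\min\{R_\alpha,W^\Gamma\}$. It is given by (8) if $\alpha<1$ and by (9) if $\alpha\ge1$.*

**Large samples.** We now restrict to positive experiments, on which the classical Rényi divergences are finite. Let $\mathcal F_+$ consist of all network divergences, together with $D_\alpha(P\|Q)$ and $D_\alpha(Q\|P)$ for $\alpha\in[1,\infty]$.

**Theorem 4.6 (Conversion Rate).** *Let $E,E'$ be positive. If there is $\theta\in(0,1)$ with $F(E')\le\theta F(E)$ for all $F\in\mathcal F_+$, then $E^{\otimes n}\succeq E'^{\otimes n}$ for all large $n$. Consequently, if $P'\ne Q'$, then*
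$$\sup\Big\{\frac mn:\ E^{\otimes n}\succeq E'^{\otimes m}\Big\}=\inf_{F\in\mathcal F_+:\,F(E')>0}\frac{F(E)}{F(E')},\tag{11}$$
*where $\sup\emptyset=0$.*

The conversion is exact: one nonexpansive kernel produces both target product measures with no error.

**Theorem 4.7 (Splitting).** *A real-valued function $\mathcal D$ on positive experiments satisfies (A2) and (A3) if and only if*
$$\mathcal D(E)=T(E)+\int_{[1,\infty]}D_\alpha(P\|Q)\,m_0(d\alpha)+\int_{[1,\infty]}D_\alpha(Q\|P)\,m_1(d\alpha),\tag{12}$$
*where $m_0,m_1$ are finite positive measures and $T$ is a pointwise limit of network divergences on positive experiments.*

No continuity is assumed here. All dependence on $\Gamma$ lies in the convex term $T$.

## 5 Analytical examples and counterexamples

**Convex bodies are finitely approximable:** Let $X\subset\mathbb R^d$ be a convex body with $\Gamma=\mathrm{Lip}^1$. Let $\pi$ be a measurable nearest-point map onto a finite $\epsilon$-net $S\subset X$, and let $\xi$ have a smooth density supported in $X$. Define $A_x$ as the law of $\pi((1-h)x+h\xi)$, and let $B$ be the inclusion of $S$.

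Extend $g\in\mathrm{Lip}^1(S)$ to $\mathrm{Lip}^1(X)$. Then $|g\circ\pi-g|\le\epsilon$, so $A[g]$ has Lipschitz constant at most $1-h+C\epsilon/h$, where $C$ depends only on the density of $\xi$. Taking $\epsilon=h^2/C$ and $h\to0$ gives the kernels in Assumption 2.2.

**Any two axioms can hold when $\alpha>1$:** The classical $R_\alpha$ satisfies (A2) and (A3), but is not finite.

The divergence (1) satisfies (A1) and (A2), and is positive when $P\ne Q$ [1]. The choice $\eta=(1-\frac1n)Q^n+\frac1nP^n$ satisfies $P^n\le n\eta$, and so
$$R_\alpha^{\Gamma^{\otimes n},IC}(P^n\|Q^n)\le\alpha^{-1}\log n+W^\Gamma(P,Q).$$
Therefore (A3) fails.

The divergence (2) satisfies (A1). It also satisfies (A3) on Lipschitz spaces. Indeed, sums $g(x)+g'(y)$ give "$\ge$". For "$\le$", let $g$ be 1-Lipschitz on the product. Then $\psi(x)=\alpha^{-1}\log\int e^{\alpha g(x,\cdot)}dQ'$ is 1-Lipschitz and
$$\frac1{\alpha-1}\log\int e^{(\alpha-1)g(x,\cdot)}dP'\le\psi(x)+R_\alpha^{\Gamma',DV}(P'\|Q'),$$
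so it suffices to use $\psi$ as a test function for $(P,Q)$. However, (2) equals $w$ on $U_w$, so (A2) would imply $R_\alpha^{\Gamma,DV}\le W^\Gamma$. The counterexample to this bound in [1] is therefore a failure of data processing.

**Networks of bounded size do not suffice:** Fix $m\ge1$. We construct experiments on finite metric spaces such that $T_G(E')\le T_G(E)$ for every network with at most $m$ edges, but not for every network. A network that violates the inequality cannot be a pointwise limit of sums of networks with at most $m$ edges each. In particular, (8), (9) and $W^\Gamma$, with all their rescalings, do not generate the family in Theorem 4.1.

Put $N=2m+1$ and $\kappa=2m/(2m-1)$. Let $Y=\{1,\dots,N\}$, with all distances equal to $\kappa$. Let $X=Y\cup\{o\}$ carry the star metric $d(o,j)=1$, $d(i,j)=2$. For measures of mass zero, the two norms are
$$\|\rho\|_\Gamma=\big\|\rho|_Y\big\|_1,\qquad\|\rho\|_{\Gamma'}=\frac\kappa2\|\rho\|_1 .$$
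Both experiments use the same measures, supported on $Y$:
$$P(j)\propto e^{-Mj^2},\qquad Q(j)\propto e^{-M(j-N-1)^2}.$$

Let $G$ have at most $m$ edges and let $(\mu_v)$ be a minimizer for $E$. For $e=uv$ put $\sigma_e=(\mu_u-\mu_v)|_Y$. Choose $z\in\mathcal P(Y)$ with $z\ge|\sigma_e|/(m\|\sigma_e\|_1)$ whenever $\sigma_e\ne0$, and set $\nu_v=\mu_v|_Y+\mu_v(o)z$. A vertex with positive weight has $\mu_v(o)=0$, so the entropy terms are unchanged.

On an edge we have $\nu_u-\nu_v=\sigma-sz$, where $\sigma=\sigma_e$ and $s=\sigma(Y)$. After normalizing so that $\|\sigma\|_1=1$ and $s\ge0$,
$$\|\sigma-sz\|_1\le\Big\|\sigma-\frac sm|\sigma|\Big\|_1+s\Big(1-\frac1m\Big)=1-\frac{s^2}m+s\Big(1-\frac1m\Big)\le\frac2\kappa .$$
No edge term increases, and so $T_G(E')\le T_G(E)$.

Now suppose that $\Phi$ is a 1-contraction from $E$ to $E'$. For $t=i/(N+1)$, the unique minimizer of $(1-t)R(\cdot\|P)+tR(\cdot\|Q)$ is $\lambda_i(j)\propto e^{-M(j-i)^2}$. Hence $\Phi\lambda_i=\lambda_i$. Choose $i$ with $(\Phi\delta_o)(i)\le1/N$. Then
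$$1=W^\Gamma(\delta_o,\lambda_i)\ge W^{\Gamma'}(\Phi\delta_o,\lambda_i)\ge\kappa\big(\lambda_i(i)-1/N\big).$$
This is impossible for large $M$, since $\lambda_i(i)\to1$ and $\kappa(1-1/N)>1$. By Theorem 4.4, some network satisfies $T_G(E')>T_G(E)$.

## 6 Proofs

We begin by showing that network inequalities produce a contraction. Note that $R(\cdot\|P')$ and $R(\cdot\|Q')$ are finite and continuous when $E'$ is positive.

**Lemma 6.1.** *Let $E'$ be positive and $\theta>0$. If $T_G(E')\le\theta T_G(E)$ for every network $G$, then there is a $\theta$-contraction from $E$ to $E'$.*

*Proof.* Fix a finite set $Z\subset\mathcal P(X)$. Let $V=Z\times\{1,2\}$ and write $\mu_v=\mu$ for $v=(\mu,i)$. On $\mathcal P(Y)^V$ consider the following continuous convex functions of $(\nu_v)$:

- $W^{\Gamma'}(\nu_u,\nu_v)-\theta W^\Gamma(\mu_u,\mu_v)$, for each pair $u\ne v$;
- $R(\nu_v\|P')-\theta R(\mu_v\|P)$, for each $v\in Z\times\{1\}$ with $R(\mu_v\|P)<\infty$;
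- $R(\nu_v\|Q')-\theta R(\mu_v\|Q)$, for each $v\in Z\times\{2\}$ with $R(\mu_v\|Q)<\infty$.

Suppose that no point makes all of them non-positive. By compactness and the minimax theorem, some convex combination of them has a strictly positive minimum. Use its coefficients as the weights of a network $G$ on $V$, omitting edges of weight zero. Then $T_G(E')$ exceeds $\theta$ times the objective (3) for $E$ at $(\mu_v)$. This gives $T_G(E')>\theta T_G(E)$, a contradiction.

Hence a feasible point exists. It satisfies $\nu_{(\mu,1)}=\nu_{(\mu,2)}$, and so defines a map obeying (10) on $Z$. The maps that obey (10) on $Z$ thus form a nonempty closed subset of the compact product $\mathcal P(Y)^{\mathcal P(X)}$. These subsets have the finite intersection property, so they have a common point. ∎

Next we modify the contraction so that the entropy inequalities hold with a uniform margin, except where the map is locally constant. For positive $E'$, a map $\Psi:\mathcal P(X)\to\mathcal P(Y)$ and $\gamma>0$, define
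$$C_P=\{\mu:\ R(\mu\|P)\le R(\Psi\mu\|P')+\gamma\},\qquad C_Q=\{\mu:\ R(\mu\|Q)\le R(\Psi\mu\|Q')+\gamma\}.$$
We call $\Psi$ a **strict map** from $E$ to $E'$ if its Lipschitz constant is less than one and, for some $\gamma>0$, it equals $P'$ on a neighborhood of $C_P$ and $Q'$ on a neighborhood of $C_Q$. Both sets are then compact, by lower semicontinuity.

**Lemma 6.2.** *Let $E'$ be positive with $P'\ne Q'$, and let $\Phi$ be a $\theta$-contraction from $E$ to $E'$ with $\theta<1$. Then there is an experiment $E_0$ on a finite space, with $E\succeq E_0$, and a smooth strict map from $E_0$ to $E'$ whose values all have full support. If $X$ is finite, one can take $E_0=E$.*

*Proof.* **Step 1: a strict map on $E$.** By (10), $\Phi P=P'$ and $\Phi Q=Q'$. Hence $P\ne Q$, and
$$R(Q'\|P')<R(Q\|P),\qquad R(P'\|Q')<R(P\|Q).$$
By semicontinuity there are disjoint closed balls $N_P,N_Q$ of radius $s>0$ around $P,Q$ with
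$$\sup_{\mu\in N_Q}R(\Phi\mu\|P')<\inf_{\mu\in N_Q}R(\mu\|P),\qquad\sup_{\mu\in N_P}R(\Phi\mu\|Q')<\inf_{\mu\in N_P}R(\mu\|Q).\tag{13}$$

Choose $\eta>0$ with $\theta(1+\eta)^2<1$. Let $\chi(t)$ be $1+\eta\log(t/s)$ truncated to $[0,1]$, with $\chi(0)=0$, and put
$$F_P(\mu)=P+\chi(\|\mu-P\|_\Gamma)(\mu-P).$$
This map equals $P$ near $P$, sends $N_P$ into itself, and is the identity outside $N_P$. By convexity it does not increase $R(\cdot\|P)$. It is $(1+\eta)$-Lipschitz, since for vectors with $0<\|x\|\le\|y\|$ we have
$$\big\|\chi(\|y\|)y-\chi(\|x\|)x\big\|\le\|y-x\|+\eta\|x\|\log\frac{\|y\|}{\|x\|}\le(1+\eta)\|y-x\|.$$

Define $F_Q$ in the same way and set $\Psi=\Phi\circ F_P\circ F_Q$. Its Lipschitz constant is less than one, and it equals $P'$ on an open neighborhood $O$ of $P$.

For every $\mu\ne P$ we have $R(\Psi\mu\|P')<R(\mu\|P)$. On $N_Q$ this follows from (13). Outside $N_Q$, the left side is finite and at most $\theta R(\mu\|P)$. The difference $R(\mu\|P)-R(\Psi\mu\|P')$ is LSC, so it has a positive lower bound on the compact complement of $O$. Thus $C_P\subset O$ for small $\gamma$. The same argument applies to $Q$, and so $\Psi$ is strict.

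**Step 2: passage to a finite space.** This step is omitted if $X$ is finite. Take $A_k,B_k$ from Assumption 2.2. For large $k$,
$$R(\mu\|B_kA_kP)>R(\Psi\mu\|P')+\gamma\qquad\text{for all }\mu\notin O.$$
Otherwise compactness and joint lower semicontinuity would produce a point of $C_P$ outside $O$.

For $\sigma\in\mathcal P(S_k)$ we have $R(\sigma\|A_kP)\ge R(B_k\sigma\|B_kA_kP)$. Therefore every $\sigma$ with $R(\sigma\|A_kP)\le R(\Psi B_k\sigma\|P')+\gamma$ lies in the open set $B_k^{-1}(O)$, on which $\Psi\circ B_k=P'$. The same holds for $Q$. Hence $\Psi\circ B_k$ is a strict map from $E_0=(S_k,\Gamma_k,A_kP,A_kQ)$ to $E'$.

**Step 3: smoothing.** We may now assume that $X$ is finite and $\Psi$ is strict. The compact sets $C_P,C_Q$ are disjoint, because $P'\ne Q'$. Choose a smooth function $\ell:\mathcal P(X)\to[0,1]$ that equals $0$ near $C_P$ and $1$ near $C_Q$. Let $\xi$ be a random point of the simplex $\mathcal P(X)$, with a smooth density compactly supported in its relative interior. Put
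$$\Psi_h(\mu)=(1-h)\,\mathbb E\,\Psi\big((1-h)\mu+h\xi\big)+h\big[(1-\ell(\mu))P'+\ell(\mu)Q'\big].$$
This map is smooth up to the boundary of the simplex, and its values have full support. Its Lipschitz constant is at most that of $\Psi$ plus $O(h)$, and it converges uniformly to $\Psi$ as $h\to0$.

For small $h$, it equals $P'$ near $C_P$ and $Q'$ near $C_Q$. Also, replacing $\Psi$ by $\Psi_h$ changes $R(\Psi\mu\|P')$ and $R(\Psi\mu\|Q')$ by at most $\gamma/2$. The two sets defined by $(\Psi_h,\gamma/2)$ are then contained in $C_P$ and $C_Q$, so $\Psi_h$ is strict. ∎

The next lemma is the main step. It turns a nonlinear map into a kernel between large samples.

**Lemma 6.3.** *Let $X$ be finite and $E'$ positive. Let $\Psi$ be a smooth strict map from $E$ to $E'$ whose values have full support. Then there is $\theta'\in(0,1)$ such that, for all large $n$, there are a kernel $K:X^n\to Y^n$ and measures $\tilde P_n,\tilde Q_n\in\mathcal P(Y^n)$ with*
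$$K[\Gamma'^{\otimes n}]\subset\theta'\,\Gamma^{\otimes n},\tag{14}$$
$$P'^n=(1-n^{-2})KP^n+n^{-2}\tilde P_n,\qquad\tfrac12P'^n\le\tilde P_n\le n^2P'^n,\tag{15}$$
*and with (15) also holding for $Q,Q',\tilde Q_n$.*

*Proof.* Write $\hat x$ for the empirical measure of $x\in X^n$, and start with
$$K^0_x=\Psi(\hat x)^n .$$
Let $\theta_0\in(0,1)$ bound the Lipschitz constant of $\Psi$. All implied constants below depend only on $\Psi$ and the two experiments.

**Step 1: test functions.** Fix $g\in\Gamma'^{\otimes n}$, and fix all coordinates of $x$ except one. Let $\mu_z$ be the empirical measure obtained when the free coordinate equals $z\in X$, and put $\nu_z=\Psi(\mu_z)$. Fix $z_0\in X$ and let $J$ be the derivative of $\Psi$ at $\mu_{z_0}$. Then $\|J\sigma\|_{\Gamma'}\le\theta_0\|\sigma\|_\Gamma$ for every $\sigma$ of mass zero, and
$$\nu_z-\nu_{z_0}=n^{-1}J(\delta_z-\delta_{z_0})+O(n^{-2}).\tag{16}$$

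Fix $y_0\in Y$. Let $g_{j,z}(y)$ be the average of $g(\dots,y,\dots)-g(\dots,y_0,\dots)$, where $y$ and $y_0$ occupy position $j$, the earlier coordinates have law $\nu_z^{\,j-1}$, and the later ones have law $\nu_{z_0}^{\,n-j}$. Each $g_{j,z}$ belongs to $\Gamma'$, and the quantity being averaged is $O(1)$. Changing one factor at a time gives
$$\int g\,d\nu_z^n-\int g\,d\nu_{z_0}^n=\sum_{j=1}^n\int g_{j,z}\,d(\nu_z-\nu_{z_0}).\tag{17}$$

The entries of $\Psi$ are bounded away from zero, so $R(\nu_z\|\nu_{z_0})=O(n^{-2})$. By Pinsker's inequality, $\nu_z^{\,j-1}$ and $\nu_{z_0}^{\,j-1}$ are within $O(n^{-1/2})$ in total variation. Hence $\|g_{j,z}-g_{j,z_0}\|_\infty=O(n^{-1/2})$.

Set $\bar g=n^{-1}\sum_jg_{j,z_0}\in\Gamma'$. By (16), the expression (17) equals $f(z)+O(n^{-1/2})$, where
$$f(z)=\int\bar g\,d\big[J(\delta_z-\delta_{z_0})\big].$$
For $\sigma$ of mass zero we have $\int f\,d\sigma=\int\bar g\,d[J\sigma]\le\theta_0\|\sigma\|_\Gamma$. Since $\theta_0\Gamma$ is closed, convex and contains the constants, it follows that $f\in\theta_0\Gamma$. Using (5), we conclude that
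$$K^0[\Gamma'^{\otimes n}]\subset\big(\theta_0+O(n^{-1/2})\big)\Gamma^{\otimes n}.$$

**Step 2: truncation.** Choose $\tau>0$ so that $R(\cdot\|P')$ and $R(\cdot\|Q')$ change by at most $\gamma/2$ between probability vectors at sup-distance at most $\tau$. Let $K_x$ be $K_x^0$ conditioned on the event $\|\hat y-\Psi(\hat x)\|_\infty\le\tau$.

By Hoeffding's inequality, the discarded event has probability at most $\epsilon_n=2|Y|e^{-2n\tau^2}$. Every $g\in\Gamma'^{\otimes n}$ has oscillation $O(n)$, so $\|K[g]-K^0[g]\|_\infty=O(n\epsilon_n)$. Another application of (5) proves (14) for any fixed $\theta'\in(\theta_0,1)$.

**Step 3: pointwise domination.** Fix $y\in Y^n$, and split $KP^n(y)$ according to the empirical measure $\mu=\hat x$.

If $\mu\in C_P$ then $\Psi\mu=P'$, and so $K_x(y)\le(1-\epsilon_n)^{-1}P'^n(y)$.

If $\mu\notin C_P$ and $K_x(y)>0$, then
$$R(\hat y\|P')\le R(\Psi\mu\|P')+\gamma/2\le R(\mu\|P)-\gamma/2.$$
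The measure $K_x$ is exchangeable, so $K_x(y)$ is at most the reciprocal of the number of sequences with empirical measure $\hat y$. The method of types [6, Section 2.1] therefore gives
$$K_x(y)\le(n+1)^{|Y|}e^{nR(\hat y\|P')}P'^n(y),\qquad P^n(\hat x=\mu)\le e^{-nR(\mu\|P)}.$$

There are at most $(n+1)^{|X|}$ empirical measures. Summing over them, we obtain
$$KP^n\le\Big[(1-\epsilon_n)^{-1}+(n+1)^{|X|+|Y|}e^{-n\gamma/2}\Big]P'^n\le\Big(1+\frac1{2n^2}\Big)P'^n$$
for large $n$. Hence $\tilde P_n=n^2\big(P'^n-(1-n^{-2})KP^n\big)$ has mass one and satisfies (15). The argument for $Q$ is identical and uses the same kernel. ∎

*Proof of Theorem 4.4.* Part 1 of Theorem 3.2 gives $1\Rightarrow2$. Applying $\Phi$ to a minimizer in (3) gives $3\Rightarrow2$.

Assume 2. Take approximating spaces $(S_k,\Gamma_k)$ and kernels $A_k,B_k$ for $(Y,\Gamma')$. Let $u_k$ be uniform on $S_k$, let $\theta_k\in(0,1)$ tend to one, and define positive experiments $E_k=(S_k,\Gamma_k,P_k,Q_k)$ by
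$$P_k=\theta_kA_kP'+(1-\theta_k)u_k,\qquad Q_k=\theta_kA_kQ'+(1-\theta_k)u_k .$$
Then $B_kP_k\to P'$ and $B_kQ_k\to Q'$. Convexity and data processing give $T_G(E_k)\le\theta_kT_G(E')\le\theta_kT_G(E)$ for every $G$. By Lemma 6.1 there is a $\theta_k$-contraction $\Phi_k$ from $E$ to $E_k$.

The maps $B_k\circ\Phi_k$ are 1-Lipschitz, so a subsequence converges uniformly. Its limit is a 1-contraction from $E$ to $E'$, by joint lower semicontinuity of $R$. This proves 3.

To prove 1, let $\mathcal D$ be an additive regularized divergence. We claim that $\mathcal D(E_k)\le\mathcal D(E)$. If $P_k=Q_k$, use a constant kernel. Otherwise apply Lemma 6.2 to obtain $E_0$, and then Lemma 6.3 with source $E_0$ and target $E_k$. Adjoin one coordinate in $\{0,1\}$ and define
$$\hat K_{x,0}=(1-n^{-2})K_x+n^{-2}\tilde P_n,\qquad\hat K_{x,1}=(1-n^{-2})K_x+n^{-2}\tilde Q_n .$$
Let $g\in\Gamma_k^{\otimes n}$. By (14), $\hat K[g]$ is a test function in each $x_i$. Its oscillation in the extra coordinate is at most $n^{-2}\operatorname{osc}g=O(1/n)$. Thus $\hat K$ is nonexpansive for large $n$, and (15) gives
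$$E_0^{\otimes n}\otimes U_1\succeq E_k^{\otimes n}.$$
By (A2) and (A3), $n\mathcal D(E_k)\le n\mathcal D(E)+\mathcal D(U_1)$. Since $\mathcal D(U_1)$ is finite, the claim follows as $n\to\infty$.

Finally, (A1) and (A2) give
$$\mathcal D(E')\le\liminf_k\mathcal D(Y,\Gamma',B_kP_k,B_kQ_k)\le\liminf_k\mathcal D(E_k)\le\mathcal D(E).\qquad∎$$

The classification now follows by finite-dimensional separation.

**Lemma 6.4.** *Consider a collection of experiments that is closed under products. Let $\mathcal F$ be a convex cone of finite, non-negative, additive functions on it, and let $\mathcal D$ be real-valued and additive. Suppose that $\mathcal D(E)\ge\mathcal D(E')$ whenever $F(E)\ge F(E')$ for all $F\in\mathcal F$. Then $\mathcal D$ is a pointwise limit of $\mathcal F$.*

*Proof.* Otherwise there are $E_1,\dots,E_m$ such that $(\mathcal D(E_i))_i$ lies outside the closure of the cone $\{(F(E_i))_i:F\in\mathcal F\}$. Hence some $\lambda\in\mathbb R^m$ satisfies
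$$\sum_i\lambda_i\mathcal D(E_i)<0\le\sum_i\lambda_iF(E_i)\qquad\text{for all }F\in\mathcal F.$$
Since $F\ge0$, both inequalities survive a small increase of the $\lambda_i$. We may therefore take $\lambda$ rational and, after scaling, write $\lambda_i=p_i-q_i$ with positive integers $p_i,q_i$. The experiments $E=\bigotimes_iE_i^{\otimes p_i}$ and $E'=\bigotimes_iE_i^{\otimes q_i}$ contradict the hypothesis. ∎

*Proof of Theorem 4.1.* Properties (A2) and (A3) pass to pointwise limits. Conversely, if $\mathcal D$ satisfies (A1)–(A3), then Theorem 4.4 verifies the hypothesis of Lemma 6.4 for the cone of network divergences. ∎

*Proof of Theorem 4.5.* The two candidates satisfy (A1)–(A3), by Section 3. Both are at most $W^\Gamma$. The divergence (8) is at most $R_\alpha$ by part 4 of Theorem 3.2. For $\alpha\ge1$, the divergence (9) is at most $\alpha^{-1}R\le R_\alpha$.

Let $\mathcal D\le\min\{R_\alpha,W^\Gamma\}$ be an additive regularized divergence, and first suppose that $\alpha<1$. Fix $E$, measures $\mu,\nu\in\mathcal P(X)$, and finite numbers
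$$r>R(\mu\|P),\qquad s>R(\nu\|Q),\qquad w>W^\Gamma(\mu,\nu).$$
On $\{0,1\}$ with $d(0,1)=L$, let $E_1$ have measures $(\beta_{e^{-r}},\delta_1)$ and let $E_2$ have measures $(\delta_1,\beta_{e^{-s}})$. Then $R_\alpha(E_1)=r/(1-\alpha)$ and $R_\alpha(E_2)=s/\alpha$.

For $t$ near $1$ we have both $R(\beta_t\|\beta_{e^{-r}})\ge R(\mu\|P)$ and $R(\beta_t\|\beta_{e^{-s}})\ge R(\nu\|Q)$. Choose a Lipschitz function $\chi:[0,1]\to[0,1]$ with $\chi(1)=1$ that is supported on such $t$. If $\sigma\in\mathcal P(\{0,1\}^3)$ has coordinate means $x,y,z$, put
$$\Phi\sigma=(1-\chi(x))P+\chi(x)(1-\chi(y))Q+\chi(x)\chi(y)\big((1-z)\mu+z\nu\big).$$

This expression is $w$-Lipschitz in $z$, and $L$-Lipschitz in $x$ and in $y$ when $L$ is large. By (6), $\Phi$ is then 1-Lipschitz on the space of $E_1\otimes E_2\otimes U_w$.

If $\sigma$ has finite entropy relative to the first measure of this product, then $y=1$ and $z=0$. In that case convexity gives
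$$R(\Phi\sigma\|P)\le\chi(x)R(\mu\|P)\le R(\beta_x\|\beta_{e^{-r}}).$$
If $\sigma$ has finite entropy relative to the second measure, then $x=z=1$ and
$$R(\Phi\sigma\|Q)\le\chi(y)R(\nu\|Q)\le R(\beta_y\|\beta_{e^{-s}}).$$
By (4), $\Phi$ is a 1-contraction from $E_1\otimes E_2\otimes U_w$ to $E$. Theorem 4.4 yields
$$\mathcal D(E)\le\mathcal D(E_1)+\mathcal D(E_2)+\mathcal D(U_w)\le\frac r{1-\alpha}+\frac s\alpha+w .$$
Taking the infimum shows that $\mathcal D$ is at most (8).

For $\alpha\ge1$, take $\mu=P$, omit $E_1$, and set $x=1$. The same argument gives $\mathcal D(E)\le s/\alpha+w$, and so $\mathcal D$ is at most (9). ∎

For Theorem 4.6, the measures $\tilde P_n,\tilde Q_n$ must be produced without the auxiliary experiment $U_1$. This is where the orders $\alpha>1$ enter. We use Blackwell's theorem for pairs of finite distributions [5]: a kernel sending $(p,q)$ to $(p',q')$ exists if and only if $H_t(p,q)\ge H_t(p',q')$ for all $t>0$, where
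$$H_t(p,q)=\sum(p-tq)_+=1-\sum\min(p,tq).$$

**Lemma 6.5.** *Assume the hypothesis of the first assertion of Theorem 4.6, with $P'\ne Q'$. Let $\tilde P_n,\tilde Q_n$ satisfy the two-sided bounds in (15). Then, for all large $n$, there is a kernel $M$, not necessarily nonexpansive, with $MP^n=\tilde P_n$ and $MQ^n=\tilde Q_n$.*

*Proof.* Lemma 6.1 provides a $\theta$-contraction $\Phi$; in particular $P\ne Q$. Suppose that for infinitely many $n$ there is $t=e^{ns_n}$ with
$$H_t(P^n,Q^n)<H_t(\tilde P_n,\tilde Q_n).\tag{18}$$
The hypotheses are symmetric in the two measures, and $H_t(p,q)=1-t+tH_{1/t}(q,p)$. After passing to a subsequence we may thus assume that $s_n\ge0$ and $s_n\to s\in[0,\infty]$.

First suppose that $s<R(P\|Q)$. By the method of types,
$$\frac1n\log\sum\min(P^n,tQ^n)\to-J,\qquad J=\min_\mu\max\{R(\mu\|P),\ R(\mu\|Q)-s\}>0.$$
By (15), the corresponding limit for $(\tilde P_n,\tilde Q_n)$ is $-J'$, where $J'$ is defined in the same way from $P',Q'$. Applying $\Phi$ to a minimizer and using $s\ge0$ gives $J'\le\theta J<J$. This contradicts (18).

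Now suppose that $s\ge R(P\|Q)$. Wherever $\tilde P_n>t\tilde Q_n$ we have $P'^n/Q'^n>t/(2n^2)$. Such a point exists by (18), so $s\le D_\infty(P'\|Q')<D_\infty(P\|Q)$.

The cumulant generating function of $\log(P/Q)$ under $P$ is $\Lambda(u)=uD_{1+u}(P\|Q)$ for $u\ge0$. The supremum $I(s)=\sup_{u\ge0}\{us-\Lambda(u)\}$ is attained, and $I$ is continuous at $s$, because $s<D_\infty(P\|Q)$. Since $H_t(P^n,Q^n)\ge\frac12P^n(P^n\ge2tQ^n)$, Cramér's theorem gives
$$\liminf\frac1n\log H_t(P^n,Q^n)\ge-I(s).$$
On the other hand, $H_t(\tilde P_n,\tilde Q_n)\le n^2P'^n\big(P'^n/Q'^n>t/(2n^2)\big)$. The Chernoff bound and the Rényi hypotheses give
$$\limsup\frac1n\log H_t(\tilde P_n,\tilde Q_n)\le-\sup_{u\ge0}\{us-\theta\Lambda(u)\}.$$

The last supremum is strictly larger than $I(s)$. If $I(s)$ is attained at some $u>0$, this follows from $\Lambda(u)>0$. Otherwise $I(s)=0$, while $us-\theta\Lambda(u)$ has derivative $s-\theta R(P\|Q)>0$ at $u=0$. This again contradicts (18). ∎

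*Proof of Theorem 4.6.* If $P'=Q'$, the first assertion follows by using a constant kernel. Otherwise apply Lemmas 6.1–6.3, with $E_0=E$, and then Lemma 6.5. By (15), the kernel
$$\hat K=(1-n^{-2})K+n^{-2}M$$
sends $(P^n,Q^n)$ to $(P'^n,Q'^n)$. For $g\in\Gamma'^{\otimes n}$, the function $n^{-2}M[g]$ has oscillation $O(1/n)$. By (5) and (14), $\hat K[g]\in(\theta'+O(1/n))\Gamma^{\otimes n}$. Hence $\hat K$ is nonexpansive for large $n$.

In (11), the inequality "$\le$" holds because every $F\in\mathcal F_+$ satisfies (A2) and (A3). Conversely, let $l,k$ be positive integers with $l/k$ less than the infimum. Then the first assertion applies to $E^{\otimes k}$ and $E'^{\otimes l}$, so the supremum is at least $l/k$. ∎

*Proof of Theorem 4.7.* Every function of the form (12) satisfies (A2) and (A3). Conversely, let $\mathcal D$ satisfy (A2) and (A3), and suppose that $F(E)\ge F(E')$ for all $F\in\mathcal F_+$. Theorem 4.6 applies to $E^{\otimes(k+1)}$ and $E'^{\otimes k}$ with $\theta=k/(k+1)$. It gives $(k+1)\mathcal D(E)\ge k\mathcal D(E')$ for all $k$, and hence $\mathcal D(E)\ge\mathcal D(E')$.

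Apply Lemma 6.4 to the convex cone generated by $\mathcal F_+$. It shows that $\mathcal D$ is the pointwise limit of a net of functions
$$T_{G_j}+\int D_\alpha(P\|Q)\,m_{0,j}(d\alpha)+\int D_\alpha(Q\|P)\,m_{1,j}(d\alpha),$$
where $m_{0,j},m_{1,j}$ are finitely supported positive measures on $[1,\infty]$.

Evaluate at one experiment with $P\ne Q$ and use $D_\alpha\ge R>0$. This shows that the masses of these measures are eventually bounded. Along a subnet they converge weakly, on the compact interval $[1,\infty]$, to finite measures $m_0,m_1$.

On each positive experiment, $\alpha\mapsto D_\alpha$ is continuous on $[1,\infty]$, so the two integrals converge. Therefore $T_{G_j}$ also converges pointwise along the subnet. Its limit $T$ satisfies (12). ∎
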